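\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\es}{\epsilon_s}
\newcommand{\ef}{\epsilon_f}
\newcommand{\ad}{\alpha_d}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Elementary Analysis of Black-Box Acceleration\\
for Packing Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the guarantee of London,
Vardi, Wierman and Yi for solving a packing linear program from a random
sample of its columns. One application of Markov's inequality yields one
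linear inequality between sampled and true loads. Feasibility and
near-optimality follow from it by choosing the sign of a parameter. The proof
uses no concentration theorem, variance estimate or auxiliary linear program,
and it covers more solvers than the original with the same constants. For
exact solvers with least-norm tie-breaking, the method also lowers the
required sampled capacity from order $m\log n/\eps^2$ to order
$\log(mn)/\eps^2+m/\eps$.
\end{abstract}

\section{Introduction}

This paper simplifies the analysis of a sampling method for packing linear
programs (LPs). The program to be solved is
\begin{equation}\label{LP}
\text{maximize } c\cdot x
\qquad\text{subject to } Ax\le b,\quad x\in[0,1]^n,
\end{equation}
with $A\in[0,1]^{m\times n}$, $b>0$ and $c\ge0$. We write $a_j$ for the $j$-th
column of $A$, $B=\min_i b_i$, and $\OPT$ for the optimal value. Logarithms
are natural.

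London, Vardi, Wierman and Yi~\cite{LVWY} run a solver, which may be
approximate, on a random fraction of the columns. They then accept each of the
$n$ columns whose value exceeds its cost at the resulting dual prices. Their
main theorem says that, when $B$ is large, the accepted columns are likely to
form a feasible and nearly optimal solution.

\subsubsection*{Contributions of this paper.}
We prove this theorem from first principles. The proof differs from earlier
ones in three ways.
\begin{enumerate}
\item \emph{There is one probabilistic step.} Earlier proofs single out
overfull and underfull allocations and bound a tail for each kind, using a
concentration theorem for sampling without replacement. We apply Markov's
inequality to a sum of products of mean-one variables. The outcome is linear
in the loads and holds for all allocations alike, so there are no cases and no
variances to control.
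\item \emph{The rest is substitution.} Complementary slackness bounds the
sampled loads, and we insert these bounds into the linear inequality. The
auxiliary LP of~\cite{AWY,LVWY} is not needed. Neither is the claim that the
sampled and thresholded solutions agree in all but $m$ coordinates, nor the
assumption on the solver that~\cite{LVWY} introduces for that claim.
\item \emph{The conclusion is stronger.} The argument of~\cite{LVWY} obtains
its stated constant only when the solver's slackness parameter $\ad$ is below
$1.11$. We obtain it for all $\ad\le2$, and give an explicit bound for larger
$\ad$.
\end{enumerate}
We keep one ingredient of the earlier proofs: a count of the sets that prices
can select, which we prove in a few lines. Two further results, not needed for
the main theorem, explain its role. For exact solvers with least-norm
tie-breaking the count can be omitted, and the bound improves
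(Theorem~\ref{t.exact}). For every $\ad>1$, the requirement
$B=\Omega(m\log n)$ that the count creates is necessary
(Proposition~\ref{p.lower}).

\subsubsection*{Summary of related literature.}
The plan of learning prices on a sample and controlling every allocation they
could induce is due to Devanur and Hayes~\cite{DH}, and we follow it. The
closest proofs, and the simplest we know, are those of Agrawal, Wang and
Ye~\cite[Section~2]{AWY} and the outline of Molinaro and
Ravi~\cite[Section~2.1]{MR}, both for exact solvers. The first is adapted to
approximate solvers in~\cite{LVWY}, and the framework is extended to convex
programs in~\cite{LVEW}. Teng and Wang~\cite{TW} follow the same plan for
stochastic requests, using pseudo-dimension. Faw, Singla and Wang~\cite{FSW}
obtain near-optimal expected value with sampled capacity of order
$\log(m/\eps)/\eps^2$. Their algorithm is different: it simulates an online
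algorithm on the sample rather than fixing one price vector.

Our individual tools are classical. The mean-one products are a form of
Chernoff's method~\cite{Chernoff}. Conditioning independent coins on their sum
is familiar from the method of types~\cite{CT}, and the count is Schl\"afli's
recursion (see~\cite{Cover}). The passage from loads to value is the
Lagrangian argument of Everett~\cite{Everett}, versions of which appear
in~\cite{MR,TW}. Theorem~\ref{t.exact} combines two known ideas. An LP optimum
is unaffected by columns of negative reduced cost, as exploited by Dyer and
Frieze~\cite{DF}, and a likelihood ratio restricted to a stopping set has mean
one, as in~\cite{Zuyev,Privault}. We have not seen that combination applied to
sampled prices.

\section{The Acceleration Framework}\label{s.alg}

We recall the algorithm of~\cite{LVWY}. It has a sampling rate $\es\in(0,1]$,
with $\es n$ an integer as in~\cite{LVWY}, a margin $\eps\in(0,1)$, and a
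solver $\A$ with parameter $\ad\ge1$. For $S\subseteq[n]$, the \emph{sample
LP} is
\[
\text{maximize } \sum_{j\in S}c_jx_j
\qquad\text{subject to }
\sum_{j\in S}a_jx_j\le\frac{(1-\eps)\es}{\ad}\,b,\quad x\in[0,1]^S.
\]
The solver is a \emph{$(1,\ad)$-approximation algorithm}. This means that it
returns a feasible $\tilde x$ and dual variables $\phi\in\R^m_{\ge0}$,
$\psi\in\R^S_{\ge0}$, with $\phi\cdot a_j+\psi_j\ge c_j$ for $j\in S$, such
that
\begin{align}
\tilde x_j>0&\implies \phi\cdot a_j+\psi_j=c_j,\label{cs1}\\
\psi_j>0&\implies \tilde x_j\ge1/\ad,\label{cs2}\\
\phi_i>0&\implies \textstyle\sum_{j\in S}a_{ij}\tilde x_j
  \ge(1-\eps)\es b_i/\ad^2.\label{cs3}
\end{align}
The \emph{threshold set} of a price vector $y$ is
$T(y)=\{j\in[n]:y\cdot a_j<c_j\}$.

\begin{quote}
\textbf{Algorithm 1.} Draw $S$ uniformly among the subsets of $[n]$ of size
$\es n$. Run $\A$ on the sample LP to get $\phi$. Output the indicator vector
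$\hat x$ of $T(\phi)$.
\end{quote}

Throughout, we make the general position assumption
of~\cite{AWY,LVWY,MR}.

\begin{assumption}\label{a.gp}
For each $y\ge0$, at most $m$ columns are \emph{tied}, that is, satisfy
$y\cdot a_j=c_j$.
\end{assumption}

\section{Results}\label{s.res}

We first state the main theorem and compare it with the statement
in~\cite{LVWY}. We then describe how exact and approximate solvers differ.

\subsection{The Worst-case Guarantee}

\begin{theorem}\label{t.main}
Suppose that $\A$ is a $(1,\ad)$-approximation algorithm with runtime
$f(n,m)$, and that
\begin{equation}\label{hyp}
\ef\ \ge\ 3\max\{1,\ad/2\}\sqrt{\frac{6(m+2)\log n}{\es B}}.
\end{equation}
Then Algorithm~1 with margin $\eps=\ef/3<1$ takes time $f(\es n,m)+O(n)$. With
probability at least $1-1/n$, its output is feasible for~\eqref{LP} and
satisfies
\[
c\cdot\hat x\ \ge\ \frac{1-\ef}{\ad^2}\,\OPT.
\]
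\end{theorem}

\begin{proof}
The algorithm makes one call to $\A$ and $n$ threshold tests. As
in~\cite{LVWY}, each test (one inner product) is charged unit time. The rest
is Lemmas~\ref{l.sample}, \ref{l.feas} and~\ref{l.opt}.
\end{proof}

The corollary of~\cite{LVWY} follows as well. The output is integral, so the
guarantee applies to the integer program, and the tests can be divided among
$p$ processors to take time $O(n/p)$.

Our statement makes explicit three conventions that~\cite{LVWY} adopts in the
course of its proof. The first is Assumption~\ref{a.gp}. The second is the
factor $3$ between the margin and the loss, which appears there as a rescaling
of $\ef$. The third concerns $\ad$. That proof assumes
$2\ad^4+\ad^2\eps\le3$, and notes that the constant $6$ can be adjusted
otherwise. The maximum in~\eqref{hyp} is such an adjustment, and it equals $1$
up to $\ad=2$.

The theorem is false if any of these is simply omitted. Take $m=1$,
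$a_{1j}=1$, $b_1=n/2$, $\es=1$, a fixed $\ef<1$, large $n$, and an exact
solver. The sample capacity is $\kappa=(1-\eps)n/(2\ad)$. If all $c_j=1$, then
$\phi=1$ and the output is zero. If the $c_j$ are distinct and positive and
$\kappa$ is not an integer, the output consists of the $\lfloor\kappa\rfloor$
best columns. For $\ad=1$, $\eps=\ef$ and all $c_j$ close enough to $1$, its
value is below $(1-\ef)\OPT$. For $\ad=n$, its value is zero.

\subsection{Exact and Approximate Solvers}

For an exact solver, the product $m\log n$ in~\eqref{hyp} can be replaced by a
sum.

\begin{theorem}\label{t.exact}
Let $\ad=1$, and suppose that $\A$ returns the optimal $\phi$ of least
Euclidean norm, as it must when the dual optimum is unique. If $\eps\le1/3$
and
\[
\es B\ \ge\ \frac{2\log\bigl(2mn(n+1)\bigr)}{\eps^2}+\frac{4m}{\eps},
\]
then with probability at least $1-1/n$ the output of Algorithm~1 is feasible
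and has value at least $(1-3\eps)\OPT$.
\end{theorem}

No such improvement holds for approximate solvers, however close $\ad$ is
to~$1$.

\begin{proposition}\label{p.lower}
Fix $\ad>1$, $\eps\in(0,1)$, an even $m\ge4$, and $\es=1/2$. For every large
even $n$, there are an LP satisfying Assumption~\ref{a.gp} with
$B\ge m\log n/(5\ad)$, and a $(1,\ad)$-approximation algorithm, for which the
output of Algorithm~1 is infeasible with probability $1-o(1)$.
\end{proposition}

\section{Proofs}\label{s.proof}

We prove one inequality about the sample (Lemma~\ref{l.sample}). Feasibility
(Step~1) and near-optimality (Step~2) are deterministic consequences of it.

We may assume $n\ge2$. Let $\ell_i(X)=\sum_{j\in X}a_{ij}$ be the load of a
set $X$ of columns on row $i$, and put $L=3(m+2)\log n$.
Hypothesis~\eqref{hyp} reads $\eps^2\es B\ge\max\{2L,\ad^2L/2\}$. Since
$m\le L/2$, it gives
\begin{equation}\label{num}
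L\le\frac{\eps^2\es B}{2}
\qquad\text{and}\qquad
m+\frac{L}{2\eps}\le(\eps^2+\eps)\frac{\es B}{\ad^2}.
\end{equation}

\begin{lemma}\label{l.sample}
With probability at least $1-1/n$, every threshold set $T$, row $i$ and
$\theta\in\{-\eps,2\eps\}$ satisfy
\begin{equation}\label{key}
\log(1+\theta)\,\ell_i(T\cap S)-\theta\es\,\ell_i(T)\ \le\ L.
\end{equation}
\end{lemma}

\begin{proof}
Let $N(n,m)$ be the largest number of sets $T(y)$, $y\in\R^m$, over all real
data $a_j,c_j$; thus $N(0,m)=N(n,0)=1$. The prices that make given decisions
on the first $n-1$ columns form a convex class. Column $n$ can split a class
only if $a_n\ne0$ and the class meets the hyperplane $y\cdot a_n=c_n$, an
affine copy of $\R^{m-1}$. By induction,
\[
N(n,m)\le N(n-1,m)+N(n-1,m-1)\le n^m+n^{m-1}\le(n+1)^m.
\]
Now let $\xi_j$ be the indicator of $j\in S$, and define
\[
W_{i,\theta}(X)=\prod_{j\in X}\frac{1+\theta a_{ij}\xi_j}{1+\theta a_{ij}\es},
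\qquad
Z=\sum_{T,\,i,\,\theta}W_{i,\theta}(T).
\]
If the $\xi_j$ were independent coins of bias $\es$, each product would have
mean one, and $\E Z\le2m(n+1)^m$. The actual sample is obtained by
conditioning these coins on $|S|=\es n$. That is the most likely of the $n+1$
possible sizes, so conditioning multiplies the mean of a nonnegative variable
by at most $n+1$. By Markov's inequality, with probability at least $1-1/n$,
\[
Z\le2mn(n+1)^{m+1}\le e^L,
\]
where we used $2m\le n^m$ and $n+1\le n^2$. Finally, concavity gives
$t\log(1+\theta)\le\log(1+\theta t)\le\theta t$ for $t\in[0,1]$. Hence the
left side of~\eqref{key} is at most $\log W_{i,\theta}(T)\le\log Z$.
\end{proof}

In the next two steps, $T=T(\phi)$ is the set that Algorithm~1 selects.

\subsection*{Step 1: No constraint is violated}

\begin{lemma}\label{l.feas}
If \eqref{num} holds and $T$ satisfies~\eqref{key}, then $\ell_i(T)\le b_i$
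for all $i$.
\end{lemma}

\begin{proof}
For $j\in T\cap S$, dual feasibility forces $\psi_j>0$, so $\ad\tilde x_j\ge1$
by~\eqref{cs2}. As $\tilde x$ is feasible,
$\ell_i(T\cap S)\le(1-\eps)\es b_i$. Taking $\theta=-\eps$ in~\eqref{key},
\[
\eps\es\,\ell_i(T)
\le-(1-\eps)\log(1-\eps)\,\es b_i+L
\le\Bigl(\eps-\frac{\eps^2}{2}\Bigr)\es b_i+L
\le\eps\es b_i.
\]
The second inequality uses
$-(1-\eps)\log(1-\eps)=\eps-\sum_{k\ge2}\frac{\eps^k}{k(k-1)}$, and the third
uses~\eqref{num}.
\end{proof}

\subsection*{Step 2: Little value is lost}

\begin{lemma}\label{l.opt}
If \eqref{num} holds and $T$ satisfies~\eqref{key}, then
$c\cdot\hat x\ge\rho\,\OPT$, where $\rho=(1-3\eps)/\ad^2$.
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Consider a row with $\phi_i>0$, and put
$\beta=\es b_i/\ad^2$. By~\eqref{cs1}, a column with $\tilde x_j>0$ either
lies in $T$ or is one of at most $m$ tied columns. So \eqref{cs3} gives
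$\ell_i(T\cap S)\ge(1-\eps)\beta-m$. Take $\theta=2\eps$ in~\eqref{key}, and
use $\log(1+2\eps)\ge2\eps(1-\eps)$ and then~\eqref{num}:
\[
\es\,\ell_i(T)
\ge(1-\eps)\,\ell_i(T\cap S)-\frac{L}{2\eps}
\ge(1-\eps)^2\beta-m-\frac{L}{2\eps}
\ge(1-3\eps)\beta.
\]
Thus $\ell_i(T)\ge\rho b_i$ whenever $\phi_i>0$. For an optimal solution $x^*$
of~\eqref{LP},
\[
c\cdot(\hat x-\rho x^*)
=\sum_j(c_j-\phi\cdot a_j)(\hat x_j-\rho x_j^*)
+\sum_i\phi_i\bigl(\ell_i(T)-\rho(Ax^*)_i\bigr).
\]
Each term of the first sum is nonnegative by the threshold rule, since
$0\le\rho x_j^*\le1$. Each term of the second is nonnegative because
$Ax^*\le b$.
\end{proof}

This completes the proof of Theorem~\ref{t.main}. The remainder of the paper
proves the two supplementary results.

\subsection*{Exact solvers need no count}

\begin{proof}[Proof of Theorem~\ref{t.exact}]
For every $S\subseteq[n]$, let $\phi(S)$ be the least-norm minimizer over
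$y\ge0$ of the convex dual objective
\[
D_S(y)=(1-\eps)\es\,b\cdot y+\sum_{j\in S}\max\{0,\,c_j-y\cdot a_j\}.
\]
It exists because $b>0$, and it is the price vector that $\A$ returns. Being
this minimizer is a local property. Indeed, if $y\ne\phi(S)$, every small step
from $y$ toward $\phi(S)$ either lowers $D_S$, or preserves $D_S$ and lowers
the norm. Let $U(y)=\{j:y\cdot a_j\le c_j\}$. Columns outside $U(y)$
contribute nothing to $D_S$ near $y$, so the event $\phi(S)=y$ depends only on
$S\cap U(y)$.

Use independent coins, and fix $W=W_{i,\theta}$. The factors outside $U(y)$
have mean one and are independent of the coins in $U(y)$. Summing over the
finitely many values $y$ of $\phi=\phi(S)$,
\[
\E\,W(U(\phi))
=\sum_y\E\bigl[\mathbf 1_{\phi=y}\,W(U(y))\bigr]
=\sum_y\E\bigl[\mathbf 1_{\phi=y}\,W([n])\bigr]
=\E\,W([n])=1.
\]
Every factor is at least $e^{-2\eps}$, as $\eps\le1/3$, and
$|U(\phi)\setminus T(\phi)|\le m$. Hence
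$Z=\sum_{i,\theta}W_{i,\theta}(T(\phi))$ has mean at most $2me^{2\eps m}$.
Condition and apply Markov's inequality as in Lemma~\ref{l.sample}. With
probability at least $1-1/n$, the set $T(\phi)$ satisfies~\eqref{key} with
\[
L=\log\bigl(2mn(n+1)\bigr)+2\eps m.
\]
For this $L$, the first part of~\eqref{num} is the hypothesis of the theorem.
The second follows from $m+L/(2\eps)\le L/\eps\le\eps\es B$.
Lemmas~\ref{l.feas} and~\ref{l.opt} use nothing else about $L$, so they apply.
\end{proof}

\subsection*{Approximate solvers can overfit the sample}

\begin{proof}[Proof of Proposition~\ref{p.lower}]
The polynomials $g_i(t)=1-(1-1/\ad)t^{i-1}$, $i\in[m]$, form a basis of those
of degree less than $m$. For a small $\gamma>0$, set
\[
a_{ij}=g_i(j/n)\in[1/\ad,1],\qquad
c_j=\sum_i a_{ij}-\gamma(j/n)^m,\qquad
b_i=B=\frac{2r}{1-\eps},
\]
where $r$ is the least integer that makes $B\ge m\log n/(5\ad)$. Each row of
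the sample LP then has capacity $r/\ad$. For every $y$, the quantity
$c_j-y\cdot a_j$ is a polynomial of degree exactly $m$ in $j$, so
Assumption~\ref{a.gp} holds.

Any union $T$ of at most $m/2$ intervals of $[n]$ equals $\{j:q(j/n)<0\}$ for
a monic $q$ of degree $m$: put a root just outside each end of each maximal
interval, and the remaining roots at $0$. Write $q(t)-t^m=\sum_i z_ig_i(t)$
and set $\phi_i=1+\gamma z_i$. Then $c_j-\phi\cdot a_j=-\gamma q(j/n)$, so
$T(\phi)=T$. There are finitely many such $T$, so one small $\gamma$ makes $c$
and all these $\phi$ nonnegative.

If $|T\cap S|=r$, the solver may return this $\phi$, with
$\psi_j=\max\{0,c_j-\phi\cdot a_j\}$ and with $\tilde x$ equal to $1/\ad$ on
$T\cap S$ and zero elsewhere. Every row of $A\tilde x$ lies in
$[r/\ad^2,r/\ad]$, so $\tilde x$ is feasible and \eqref{cs1}--\eqref{cs3}
hold.

Let $h=\lfloor\log n\rfloor$, and choose $m/2-1$ disjoint stretches of $[n]$,
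each made of $\lfloor n/(mh)\rfloor$ intervals of length $h$. The probability
that some stretch has no interval missed by $S$ is at most
\[
(n+1)\,m\,(1-2^{-h})^{\lfloor n/(mh)\rfloor}=o(1),
\]
by conditioning independent coins again and using $2^{-h}\ge n^{-0.7}$.
Otherwise, let $T$ be the union of one missed interval from each stretch and
an initial segment of $[n]$ containing exactly $r$ sampled columns. Let $\A$
return the solution above for this $T$, and solve all other inputs exactly.
For large $n$, every row has load
$\ell_i(T)\ge(m/2-1)h/\ad\ge mh/(4\ad)>B$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AWY} S.~Agrawal, Z.~Wang and Y.~Ye.
A dynamic near-optimal algorithm for online linear programming.
\emph{Operations Research} 62(4):876--890, 2014. arXiv:0911.2974.

\bibitem{Chernoff} H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
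of observations. \emph{Annals of Mathematical Statistics} 23(4):493--507, 1952.

\bibitem{Cover} T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with
applications in pattern recognition.
\emph{IEEE Transactions on Electronic Computers} EC-14(3):326--334, 1965.

\bibitem{CT} T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{DH} N.~R. Devanur and T.~P. Hayes.
The adwords problem: online keyword matching with budgeted bidders under
random permutations. In \emph{ACM Conference on Electronic Commerce}, 2009.

\bibitem{DF} M.~E. Dyer and A.~M. Frieze.
Probabilistic analysis of the multidimensional knapsack problem.
\emph{Mathematics of Operations Research} 14(1):162--176, 1989.

\bibitem{Everett} H.~Everett III.
Generalized Lagrange multiplier method for solving problems of optimum
allocation of resources. \emph{Operations Research} 11(3):399--417, 1963.

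\bibitem{FSW} M.~Faw, S.~Singla and Y.~Wang.
Online allocation using few samples. arXiv:2609.17343, 2026.

\bibitem{LVEW} P.~London, S.~Vardi, R.~Eghbali and A.~Wierman.
Black-box acceleration of monotone convex program solvers.
\emph{Operations Research}, 2024. doi:10.1287/opre.2022.2352.

\bibitem{LVWY} P.~London, S.~Vardi, A.~Wierman and H.~Yi.
A parallelizable acceleration framework for packing linear programs.
In \emph{AAAI}, 2018. arXiv:1711.06656.

\bibitem{MR} M.~Molinaro and R.~Ravi.
Geometry of online packing linear programs. arXiv:1204.5810, 2012.

\bibitem{Privault} N.~Privault.
Laplace transform identities for the volume of stopping sets based on Poisson
point processes. \emph{Advances in Applied Probability} 47:919--933, 2015.

\bibitem{TW} Y.~Teng and Y.~Wang.
Learning anonymous pricing for online resource allocation.
arXiv:2606.26651, 2026.

\bibitem{Zuyev} S.~Zuyev.
Stopping sets: Gamma-type results and hitting properties.
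\emph{Advances in Applied Probability} 31(2):355--366, 1999.

\end{thebibliography}
\end{document}
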